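# Simulated Annealing: Guarantees that survive cooling to zero temperature on continuous domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal finite-time guarantees for simulated annealing on continuous domains certify the state of the chain while it is close to equilibrium at a positive temperature. In practice cooling continues and equilibrium is abandoned. We ask whether the chain can then lose what it has found. We prove an explicit bound, sharp up to an absolute constant, on the probability that the current state is appreciably worse than the best state visited below a given temperature, outside a small exceptional set. The bound holds for *any* bounded measurable criterion and *any* monotone cooling schedule. It needs no mixing and does not depend on the length of the run. It yields finite-time guarantees that remain valid as the temperature tends to zero. It also implies that the value of the chain always converges in probability, to its own limit superior. Without monotonicity of the schedule, the bound and the convergence both fail.

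&nbsp;

Simulated annealing [1] searches for a maximizer of a criterion $U$ by running a Markov chain that accepts every proposed improvement and, with a probability governed by a temperature, also accepts deteriorations. The deteriorations allow the chain to leave a poor solution, but also to leave a good one. One therefore distinguishes the best state seen so far from the current state [2].

On finite domains the current state is well understood, for general monotone cooling schedules [3, 4, 5]. On continuous domains the known results cover separate regimes. Convergence has been proved for regular criteria under sufficiently slow cooling [6, 7], and under arbitrary cooling when every part of the domain can be proposed in one step [8]. The value of the chain is also known to settle under very fast cooling [9]. Tail bounds for the current value are available for particular schedules and structured landscapes [10, 11]. Other analyses bound the time needed to visit a good region [12], or store the best state so that a transient visit is not lost [13].

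Lecchini-Visintini, Lygeros and Maciejowski [14, 15] obtained a finite-time guarantee without any regularity of $U$. They showed that a sample from the equilibrium distribution at a suitable positive temperature is, with high confidence, an approximate global optimizer. The cooling is stopped at that temperature, and the guarantee passes to the chain once it has mixed.

In this paper we ask what happens to this guarantee if the cooling is not stopped. We show that it is never lost. We then show that equilibrium was not needed to begin with: one visit to a good point gives a guarantee of the same form at every later step. To our knowledge this is the first comparison between the current and the best state that is uniform over criteria, monotone schedules and run lengths.

In *Simulated annealing* we describe the chain. In *Convergence* we explain why the usual arguments do not answer the question. *Finite-time guarantees* contains the results, and *Conclusions* summarizes them and their limits. All proofs are in the appendices.

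## 1 Simulated annealing

We work with the equilibrium distributions and the notion of approximate solution of [14].

### 1.1 Our setting

The domain $\Theta\subset\mathbb R^N$ is bounded and has positive volume, and $\lambda$ is the uniform probability measure on it. The criterion $U:\Theta\to[0,1]$ is measurable. We fix an offset $\delta>0$ and write
$$V=U+\delta,\qquad R=\frac{1+\delta}{\delta},\qquad \pi^{(J)}(d\theta)\propto V(\theta)^J\lambda(d\theta).$$
The temperature is $1/J$. A *cooling schedule* is a deterministic sequence $0=J_0\le J_1\le J_2\le\cdots$.

The initial state $\theta_0$ is uniform. At step $k$, from the state $y$, the chain proposes $z$ with density $q(y,z)$ with respect to $\lambda$. It accepts $z$ with probability $\min\{1,(V(z)/V(y))^{J_k}\}$ and otherwise stays at $y$. The density $q$ is symmetric. It may integrate to less than one, the missing mass being proposals that fall outside $\Theta$ and are rejected. The resulting kernel $K_k$ is reversible for $\pi^{(J_k)}$.

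We make two assumptions on the proposal.

- **(Q1)** $q\le M$, for some $M\ge1$.
- **(Q2)** Up to a null set, $\Theta$ is partitioned into $m$ cells, and $q(y,z)\ge\kappa>0$ whenever $y$ and $z$ lie in the same cell.

Because $\Theta$ is bounded, both hold for a Gaussian step, and for a uniform step in a ball of any radius.

**Definition 1** [14]. *A point $\theta$ is an $(\epsilon,\alpha)$-approximate global optimizer if $\lambda\{U>U(\theta)+\epsilon\}\le\alpha$. The number $\epsilon$ is the value imprecision and $\alpha$ is the residual domain.*

Throughout, $\epsilon,\alpha\in(0,1)$ and
$$\rho=1-\frac{\epsilon}{1+\delta},\qquad u_\alpha=\min\{u:\lambda\{U>u\}\le\alpha\}.$$
The approximate global optimizers form the set $\{U\ge u_\alpha-\epsilon\}$, and $\lambda\{U\ge u_\alpha\}\ge\alpha$. Since $V\le1+\delta$,
$$U(z)<U(y)-\epsilon\quad\Longrightarrow\quad V(z)<\rho V(y).\tag{1}$$

*Remark 1:* Our guarantees also hold for Boltzmann distributions. One takes $V=e^U$, $\rho=e^{-\epsilon}$ and $R=e$ in the proofs.

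## 2 Convergence

The standard way to follow an inhomogeneous chain is to compare it with the moving equilibrium and pay for each change of temperature. The cost is measured by distances between successive equilibria [3, 6], by the speed of cooling [10, 16], or by a transport cost [17].

On a finite domain $\sum_k\|\pi^{(J_{k+1})}-\pi^{(J_k)}\|_{TV}$ is finite, because the probability of each state is eventually monotone in the temperature [3]. On a continuous domain the maximizers usually form a null set. In that case $\|\pi^{(J')}-\pi^{(J)}\|_{TV}\to1$ as $J'\to\infty$, for each $J$, so the sum diverges for every unbounded schedule. Stopping at a finite $J$, as in [14], avoids this divergence.

A second approach is to add up the deteriorations that the chain may accept. This works under very fast cooling: the condition in [9] is $\sum_k(\log k)/J_k<\infty$. Under slow cooling the chain can suffer large deteriorations infinitely often, and this approach gives nothing.

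*Remark 2:* It is not enough to know that the temperature stays low. Appendix E gives a criterion with four values and a non-monotone sequence $J_k\to\infty$ with the following behavior. The probability of being at a global maximizer is above $0.99$ infinitely often, and below $0.01$ infinitely often. The mechanism is that of a temperature ratchet [18]. A positive answer to our question must therefore use the order in which the temperatures are visited.

## 3 Finite-time guarantees

We begin with a chain that starts in equilibrium. The first result applies to arbitrary MCMC kernels, and identifies exactly the sequences of temperatures that cannot do harm.

**Theorem 1.** *Let $J_0,\dots,J_n$ be non-negative numbers and let $\theta_0$ have distribution $\pi^{(J_0)}$.*

*(a) Suppose that $J_0\le\dots\le J_n$ and that step $k$ uses any Markov kernel leaving $\pi^{(J_k)}$ invariant. Then*
$$P\{U(\theta_n)<t\}\le\pi^{(J_0)}\{U<t\}\qquad\text{for every }t.\tag{2}$$

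*(b) If the sequence is not non-decreasing, then (2) fails for the Metropolis chain, for some criterion on $[0,1]$ and some symmetric proposal satisfying (Q1) and (Q2).*

*Proof.* See Appendix A.

The guarantee of [14, Theorem 2] has confidence $\sigma-\|P_{\theta_j}-\pi^{(J_j)}\|_{TV}$ at step $j$. Here $P_{\theta_j}$ is the law of $\theta_j$, and $\sigma$ is a lower bound on the equilibrium probability of the approximate global optimizers. These form an upper level set of $U$. By (2), *the same confidence is valid at every step $n\ge j$*, however the cooling continues.

With $J_0=0$, part (a) says that annealing is never worse than one uniform sample, at any quantile. A comparison of this kind for the mean value is known for monotone quantum annealing [19]. At constant temperature, (2) is an instance of the contraction of total variation by Markov kernels. Our proof uses the telescoping idea of [3], with a different normalization: we scale the equilibrium densities to equal one at the level $t$. They are then monotone in $J$ at every point, and the divergent sum of Section 2 is replaced by one that telescopes.

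We now remove the equilibrium assumption, for the chain of Section 1.1.

**Definition 2.** *The acceptance rate at $y$, for the exponent $J$, is*
$$a_J(y)=\int q(y,z)\min\{1,(V(z)/V(y))^J\}\,\lambda(dz).$$

Whatever the criterion, few points have a very small acceptance rate. We show in Appendix B that, for all $J$ and $a>0$,
$$\lambda\{a_J<a\}\le ma/\kappa.\tag{3}$$
The following is the main result of the paper.

**Theorem 2.** *Let $j\ge0$, $0<J\le J_{j+1}$ and $a\in(0,1]$. For every criterion, every cooling schedule and every $n\ge j$,*
$$P\Big\{U(\theta_n)<U(\theta_k)-\epsilon\ \text{ for some }k\in[j,n]\text{ with }a_J(\theta_k)\ge a\Big\}\le\frac{4M}{a}\,\rho^J.\tag{4}$$
*For any $M,J,\epsilon,\delta$ and any $a\le1/2$, there is an example in which the left side exceeds $\frac14\min\{1,M\rho^J/a\}$.*

*Proof.* See Appendix B.

The event in (4) involves the whole trajectory after step $j$, yet the bound does not contain $n$. It also contains no mixing time, barrier height or cooling speed. Taking $a=\kappa\alpha/m$ gives a statement parallel to Definition 1. With confidence at least
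$$1-\frac{4mM}{\kappa}\,\frac{\rho^J}{\alpha},$$
every state visited since step $j$ that beats the current state by more than $\epsilon$ lies in a fixed set of measure at most $\alpha$. The error is geometric in $J$ and inversely proportional to $\alpha$, as it is in [14] for a sample drawn exactly from equilibrium.

*Remark 3:* The exceptional set accounts for very narrow peaks, which the chain can indeed visit and lose. It disappears for Lipschitz criteria. Suppose that $\Theta$ is convex with diameter $D$, that $U$ is $\ell$-Lipschitz, and that $q(y,z)\ge\kappa$ for $|y-z|\le r$. Put $h=\min\{r,D,\delta/(\ell J)\}$. The set $y+(h/D)(\Theta-y)$ lies in $\Theta$, within distance $h$ of $y$, and $(V/V(y))^J\ge e^{-1}$ on it. Hence $a_J\ge\kappa e^{-1}(h/D)^N$ everywhere. The current value is then within $\epsilon$ of $\max_{j\le k\le n}U(\theta_k)$ except with probability $O(J^N\rho^J)$ as $J\to\infty$, uniformly in $n$.

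Letting the temperature tend to zero gives a convergence theorem with no condition on the speed of cooling.

**Theorem 3.** *For every criterion and every cooling schedule with $J_k\to\infty$,*
$$U(\theta_n)\longrightarrow L:=\limsup_{k\to\infty}U(\theta_k)\qquad\text{in probability.}$$
*In particular, $U(\theta_n)\to\operatorname{ess\,sup}U$ in probability if and only if, for each $s<\operatorname{ess\,sup}U$, the chain almost surely visits $\{U\ge s\}$ infinitely often.*

*Proof.* See Appendix C.

The limit $L$ can be random, since a quickly cooled chain may end in one of several local maxima. The theorem treats slow, fast and irregular cooling together, and needs no continuity of $U$. It shows that a level which the chain keeps reaching, however rarely, is eventually held with probability close to one, up to any imprecision. Convergence need not be almost sure: with two values of $U$, uniform proposals and slow enough cooling, the chain takes both values infinitely often.

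To obtain a confidence that is known in advance, it remains to bound the time of the first good visit. Fix $J>0$ and let
$$S=\{y:\ U(y)\ge u_\alpha,\ \ a_J(y)\ge\kappa\alpha/(2m)\}.$$
By (3), $\lambda(S)\ge\alpha/2$. Let $1-\gamma_k$ be the norm, on $L^2(\pi^{(J_k)})$, of the killed kernel $\mathbf 1_{S^c}K_k\mathbf 1_{S^c}$. Thus $\gamma_k$ is the rate of entry into $S$ at the $k$-th temperature. Let $\Gamma$ be the spectral gap of the Metropolis kernel with exponent $0$, which does not depend on $U$.

**Theorem 4.** *For every criterion, every cooling schedule and every $n$, the probability that $\theta_n$ is an $(\epsilon,\alpha)$-approximate global optimizer is at least*
$$\sigma_n=1-\frac{2mM}{\kappa\alpha}\,\rho^J-R^{J/2}\exp\Big(-J\sum_{k\le n:\ J_k\ge J}\frac{\gamma_k}{J_k}\Big).\tag{5}$$
*Moreover $\gamma_k\ge\frac12\alpha\,\Gamma R^{-J_k}$ for every criterion.*

*Proof.* See Appendix D.

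The confidence $\sigma_n$ never decreases with $n$, and it contains no charge for changing the temperature. The exponent $J$ is now a parameter of the analysis, and the algorithm does not have to stop there. The rates $\gamma_k$ concern only entry into $S$, so slow passage between different parts of $S$ is irrelevant. The proof uses $L^r$ norms with a time-dependent exponent, a device introduced into annealing by Holley and Stroock [16]. Here the exponent decreases towards one as the chain cools.

*Remark 4:* The last term of (5) becomes small once $\sum\gamma_k/J_k$ passes $\frac12\log R$. This threshold is sharp up to an absolute constant. In an example in Appendix E, the sum is at least $\frac1{67}\log R$, the unweighted sum $\sum\gamma_k$ is arbitrarily large, and $S$ is still unvisited with probability at least $1/2$.

## 4 Conclusions

Under monotone cooling, simulated annealing keeps what it has found. A guarantee obtained in equilibrium stays valid at all later steps, and monotone schedules are the only ones for which this is always true. For the Metropolis chain, a single visit can replace equilibrium, with an error bound that is uniform in time and sharp up to a constant. Guarantees on hitting times therefore become guarantees on the current state, and the value of the chain converges under every schedule that cools to zero.

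These results do not say that good points are found quickly. The general lower bound on $\gamma_k$ is exponentially small in $J_k$, and better bounds require information on the criterion or the proposal. We have also assumed a deterministic schedule and exact evaluations of $U$. The augmented chain used in [14] for expected-value criteria is not covered.

## A Proof of Theorem 1

Write $K_k$ for the kernel of step $k$. If $\mu_0,\dots,\mu_n$ are finite measures with $\mu_kK_k=\mu_k$ for $k\ge1$, then
$$\mu_0K_1\cdots K_n-\mu_n=\sum_{k=1}^n(\mu_{k-1}-\mu_k)K_k\cdots K_n.\tag{6}$$

**Part (a).** We may assume $t>0$. Put $B=\{U<t\}$ and $\mu_k=(V/(t+\delta))^{J_k}\lambda$. Since $J_{k-1}\le J_k$, the signed measure $\mu_{k-1}-\mu_k$ is non-negative on $B$ and non-positive on its complement. Its integral against any function with values in $[0,1]$ is therefore at most $(\mu_{k-1}-\mu_k)(B)$. Evaluating (6) on $B$ gives
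$$\mu_0K_1\cdots K_n(B)-\mu_n(B)\le\sum_{k=1}^n(\mu_{k-1}-\mu_k)(B)=\mu_0(B)-\mu_n(B).$$
Cancel $\mu_n(B)$ and divide by $\mu_0(\Theta)$.

**Part (b).** Choose $l$ with $J_l<J_{l-1}$ and put $b=n-l+1\in\{1,\dots,n\}$. For small $\eta>0$, divide $[0,1]$ into intervals $I_0,\dots,I_n$ with $\lambda(I_i)=\eta\lambda(I_{i+1})$.

From $I_i$, propose a uniform point of $I_{\min(i+1,n)}$ with probability $1/(1+\eta)$, and a uniform point of $I_{\max(i-1,0)}$ otherwise. This density is bounded and symmetric. Mix it with the uniform proposal, giving the latter weight $\eta$, and call the result $Q$. Then (Q1) and (Q2) hold. Uniformly in $y\in I_0$,
$$Q^i(y,I_b)\to\mathbf 1\{i=b\}\quad\text{as }\eta\to0,\qquad1\le i\le n.\tag{7}$$

Let $u=\mathbf 1_{I_0}-\zeta\mathbf 1_{I_b}$ and $V=(1+\delta)e^{h(u-1)}$, with $\zeta,h>0$. For small $h$, the criterion $U=V-\delta$ takes values in $[0,1]$, and $I_b=\{U<t\}$ for a suitable $t$. As $h\to0$ we have, in total variation and uniformly in the starting point,
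$$\pi^{(J_k)}=\Big(1+hJ_k\big(u-\textstyle\int u\,d\lambda\big)\Big)\lambda+O(h^2),\qquad K_k=Q+O(h).$$
Apply (6) with $\mu_k=\pi^{(J_k)}$ and use $\lambda Q=\lambda$. This gives
$$P\{\theta_n\in I_b\}-\pi^{(J_0)}(I_b)=h\sum_{k=1}^n(J_{k-1}-J_k)\int u(y)\big[Q^{n-k+1}(y,I_b)-\mathbf 1_{I_b}(y)\big]\lambda(dy)+O(h^2).$$
At $\zeta=0$, the coefficient of $h$ divided by $\lambda(I_0)$ tends to $J_{l-1}-J_l>0$ as $\eta\to0$, by (7). Fix $\eta$, and then $\zeta>0$, so that the coefficient is positive. Then (2) fails for small $h$. $\square$

## B Proof of Theorem 2

We first verify (3). For $y$ in a cell $C$ we have $a_J(y)\ge\kappa F_C(y)$, where $F_C(y)=\lambda\{z\in C:U(z)\ge U(y)\}$. The usual property of tail distribution functions gives $\lambda\{y\in C:F_C(y)\le x\}\le x$. Take $x=a/\kappa$ and sum over the cells.

The first part of the proof of (4) concerns a single visit. It examines the next accepted state, an object also used for variance reduction in [20].

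**Lemma 1.** *Let $n\ge j$, $0<J\le J_{j+1}$, $v>0$ and $y\in\Theta$, and suppose that $(v/V(y))^J\le a_J(y)$. Then*
$$P\{V(\theta_n)<v\mid\theta_j=y\}\le\frac{M}{a_J(y)}\int_{\{V<v\}}\Big(\frac{V(z)}{V(y)}\Big)^J\lambda(dz).\tag{8}$$

*Proof.* Put $B=\{V<v\}$. Since $a_J(y)\le1$, the hypothesis gives $y\notin B$. Let $T$ be the first step after $j$ at which a proposal is accepted. If $T>n$, then $\theta_n=y\notin B$.

Given $T=k\le n$, the state $\theta_k$ has density
$$\frac{q(y,z)\min\{1,(V(z)/V(y))^{J_k}\}}{a_{J_k}(y)}\le\frac{M}{a_{J_k}(y)}\Big(\frac{V(z)}{V(y)}\Big)^{J_k}.$$
The right side is a multiple of the density of $\pi^{(J_k)}$. The later steps use the kernels $K_{k+1},\dots,K_n$, which preserve inequalities between measures. Theorem 1(a), applied to $J_k,\dots,J_n$, therefore gives
$$P\{\theta_n\in B\mid\theta_j=y,\,T=k\}\le M\int_B\frac{(V(z)/V(y))^{J_k}}{a_{J_k}(y)}\,\lambda(dz).$$

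Since $J_k/J\ge1$ and $q(y,\cdot)$ has mass at most one, Jensen's inequality gives $a_{J_k}(y)\ge a_J(y)^{J_k/J}$. So the integrand is at most $x(z)^{J_k/J}$, where $x(z)=(V(z)/V(y))^J/a_J(y)$. On $B$ the hypothesis gives $x\le1$, and hence $x^{J_k/J}\le x$. Averaging over $T$ proves (8). $\square$

It follows that, for all $v>0$ and all $y$ with $a_J(y)>0$,
$$P\{V(\theta_n)<v\mid\theta_j=y\}\le\frac{M}{a_J(y)}\Big(\frac{v}{V(y)}\Big)^J.\tag{9}$$
Indeed, when the hypothesis of the lemma fails, the right side of (9) exceeds one.

In the second part we combine all visits, by summing over levels instead of times. We may assume $2\rho^J\le a$, since otherwise (4) is trivial. For $i\in\mathbb Z$ let
$$S_i=\{a_J\ge a,\ \ 2^i\le V^J<2^{i+1}\},\qquad B_i=\{V^J<2^{i+1}\rho^J\},$$
and let $\tau_i$ be the first $k\ge j$ with $\theta_k\in S_i$. By (1), the event in (4) is contained in $\bigcup_i\{\tau_i\le n,\ \theta_n\in B_i\}$.

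For $y\in S_i$ and $v=2^{(i+1)/J}\rho$ we have $(v/V(y))^J\le2\rho^J\le a_J(y)$. The Markov property at $\tau_i$ and Lemma 1 give
$$P\{\tau_i\le n,\ \theta_n\in B_i\}\le\frac Ma\int 2^{-i}V^J\,\mathbf 1\{2^{-i}V^J<2\rho^J\}\,d\lambda.$$
At each point of $\Theta$, the non-zero integrands form a geometric sequence with ratio $1/2$ and first term below $2\rho^J$. Their sum over $i$ is at most $4\rho^J$. This proves (4).

Finally we prove sharpness. Take a set $A$ of measure $a/M\le1/2$. Let $q=M$ on $A\times A$ and $q=1/2$ elsewhere, so that $q(y,\cdot)$ has mass at most $a+1/2\le1$. Let $U=1$ on $A$ and $U=1-\epsilon'$ elsewhere, with $\epsilon<\epsilon'<1$. Let $J_k=J$ for all $k\ge1$. Then $a_J\ge a$ on $A$.

The chain is uniformly ergodic and visits $A$ almost surely. As $n\to\infty$, the left side of (4) therefore tends to
$$\pi^{(J)}(A^c)\ge\frac{x}{2+x}\ge\frac13\min\{1,x\},\qquad x=\frac Ma\Big(1-\frac{\epsilon'}{1+\delta}\Big)^J.$$
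It remains to take $\epsilon'$ close to $\epsilon$ and $n$ large. $\square$

## C Proof of Theorem 3

Let $p_k$ be the density of $\theta_k$. We have $p_0=1$. The functions $(V/\delta)^{J_k}$ increase with $k$, and $(V/\delta)^{J_k}\lambda$ is invariant for $K_k$. By induction,
$$p_k\le(V/\delta)^{J_k}.\tag{10}$$
In particular, a given null set is almost surely never visited.

Fix $0<t<s$ and put $G=\{U\ge s\}$. We claim that
$$P\{L>s,\ U(\theta_n)<t\}\to0.\tag{11}$$
This is clear if $\lambda(G)=0$. Otherwise let $b$ be the smallest positive value of $\lambda(C\cap G)$ over the $m$ cells $C$. Almost every $y\in G$ lies in a cell with $\lambda(C\cap G)\ge b$. For such $y$ and all $J$,
$$a_J(y)\ge\kappa b\Big(\frac{s+\delta}{V(y)}\Big)^J.$$

Take $j$ with $J_j>0$, and let $\tau$ be the first visit to $G$ at or after step $j$. On $\{L>s\}$ we have $\tau<\infty$. Apply (9) at time $\tau$, with $J=J_j$ and $v=t+\delta$. The factors $V(y)$ cancel, and
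$$P\{L>s,\ U(\theta_n)<t\}\le P\{n<\tau<\infty\}+\frac{M}{\kappa b}\Big(\frac{t+\delta}{s+\delta}\Big)^{J_j}.$$
Let $n\to\infty$ and then $j\to\infty$ to obtain (11).

For $\eta>0$, the event $\{U(\theta_n)<L-2\eta\}$ is contained in the union of the events $\{L>(i+1)\eta,\ U(\theta_n)<i\eta\}$ over the integers $1\le i\le1/\eta$. Its probability tends to zero by (11). Also $P\{U(\theta_n)>L+\eta\}\to0$, by the definition of $L$. Hence $U(\theta_n)\to L$ in probability.

Since $L\le\operatorname{ess\,sup}U$ almost surely, the condition on visits in the theorem is equivalent to $L=\operatorname{ess\,sup}U$ almost surely. $\square$

## D Proof of Theorem 4

If $J_n<J$, then $\sigma_n<0$ and there is nothing to prove about the confidence. Otherwise let $j<n$ be the last index with $J_j<J$, and let $\tau$ be the first visit to $S$ at or after step $j$.

Suppose that $\tau\le n$ and that $\theta_n$ is not an approximate global optimizer. Then $U(\theta_n)<u_\alpha-\epsilon\le U(\theta_\tau)-\epsilon$, so $V(\theta_n)<\rho V(\theta_\tau)$ by (1). By (9), this has probability at most $2mM\rho^J/(\kappa\alpha)$.

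We next bound $P\{\tau>n\}$. Let $f_k$ be the density of the measure $P\{\theta_k\in\cdot\,,\ \tau>k\}$, and let $T_k=\mathbf 1_{S^c}K_k\mathbf 1_{S^c}$. By reversibility, for $k>j$,
$$f_kV^{-J_k}=T_k\big(f_{k-1}V^{-J_k}\big).$$
With respect to $V^{J_k}\lambda$, the operator $T_k$ has norm at most $1$ on $L^1$ and norm $1-\gamma_k$ on $L^2$. By the Riesz–Thorin theorem, its norm on $L^r$ is at most $(1-\gamma_k)^{2(1-1/r)}$ for $1<r\le2$.

Define
$$r_j=2,\qquad \frac1{r_k}=1-\frac{J}{2J_k}\quad(k>j).$$
These exponents lie in $(1,2]$ and do not increase. For $k>j$ we have $J_k(r_k-1)=r_kJ/2$, so for every $f$,
$$\|fV^{-J_k}\|_{L^{r_k}(V^{J_k}\lambda)}=\|fV^{-J/2}\|_{L^{r_k}(\lambda)}.$$
Because $\lambda$ is a probability measure, its $L^r$ norms increase with $r$. Hence
$$\|f_kV^{-J/2}\|_{L^{r_k}(\lambda)}\le(1-\gamma_k)^{J/J_k}\,\|f_{k-1}V^{-J/2}\|_{L^{r_{k-1}}(\lambda)}.$$
By (10), $f_j\le(V/\delta)^J$, so $\int f_j^2V^{-J}d\lambda\le\delta^{-J}$. Iterating, we obtain
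$$P\{\tau>n\}=\int f_n\,d\lambda\le(1+\delta)^{J/2}\|f_nV^{-J/2}\|_{L^{r_n}(\lambda)}\le R^{J/2}\exp\Big(-J\sum_{k=j+1}^n\frac{\gamma_k}{J_k}\Big).$$
This proves (5).

It remains to bound $\gamma_k$. If $S^c$ is null then $\gamma_k=1$, and the bound holds because $\Gamma\le2$. Otherwise, $T_k$ is self-adjoint and preserves positivity, so its norm is the supremum of its quadratic form on unit vectors. Thus
$$\gamma_k=\inf_g\frac{\frac12\iint(g(y)-g(z))^2\,q(y,z)\min\{V(y),V(z)\}^{J_k}\,\lambda(dy)\lambda(dz)}{\int g^2V^{J_k}d\lambda},$$
where $g$ ranges over non-zero square-integrable functions vanishing on $S$. The numerator is at least $\delta^{J_k}\Gamma\operatorname{Var}_\lambda g$. By the Cauchy–Schwarz inequality, $\operatorname{Var}_\lambda g\ge\lambda(S)\int g^2d\lambda$. The denominator is at most $(1+\delta)^{J_k}\int g^2d\lambda$. The bound follows from $\lambda(S)\ge\alpha/2$. $\square$

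## E The examples of Remarks 2 and 4

In both examples $[0,1]$ is divided into $m$ equal intervals $C_1,\dots,C_m$. We set $q=m/3$ between points of the same or adjacent intervals, and $q=0$ otherwise. The criterion is constant on each interval. The index of the interval is then a finite Markov chain, and $a_J\ge1/3$ everywhere.

**Remark 2.** Let $m=4$, with $U=1,\,0,\,\frac14,\,\frac12$ on $C_1,\dots,C_4$. For large $J$, a long enough run at exponent $J$ ends in $C_1$ with probability above $0.99$, from any start.

Define a *pulse* to be one step at exponent $J$ followed by $l$ steps at an exponent $J'>J$. Let $J'\to\infty$ and then $l\to\infty$. The second part of the pulse becomes a complete ascent, which ends in $C_1$ or $C_4$. This limiting pulse takes $C_4$ to itself with probability one, because its first step can reach only $C_3$ or $C_4$. It takes $C_1$ to $C_4$, through $C_2$, with positive probability.

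A long enough finite train of limiting pulses therefore ends in $C_4$ with probability above $0.99$, from any start. By continuity, the same holds for some finite $l$ and $J'$. Alternating runs and trains, with $J$ increasing to infinity, gives the example.

**Remark 4.** Let $\alpha<1/4$, and let $m$ be a large multiple of $4$. Set $V=\delta R^{i/m}$ on $C_i$ and $J_k=m\log4/\log R\ge J$ for all $k\ge1$. Away from the ends, the index rises with probability $1/3$ and falls with probability $1/12$. The set $S$ contains $C_m$, and contains only intervals of index above $3m/4$.

The function $\phi$ equal to $2^{-i}$ on $C_i$ satisfies $K_k\phi\le(1-\frac16+\frac1{12})\phi$ outside $S$. Schur's test gives $\gamma_k\ge1/12$. For $n=m/4$ we therefore have
$$\sum_{k=1}^n\gamma_k\ge\frac m{48},\qquad\sum_{k=1}^n\frac{\gamma_k}{J_k}\ge\frac{\log R}{48\log4}\ge\frac{\log R}{67}.$$
With probability $1/2$ the initial index is at most $m/2$, and the chain then cannot reach $S$ in $n$ steps.
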